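# Prescribing the Lyapunov spectrum of a recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic firing-rate networks with random couplings display a point-symmetric Lyapunov spectrum, few positive exponents, a bounded entropy rate per unit and an attractor that occupies a small fraction of the available dimensions. We ask how much of this is imposed by the network equations.

We consider $N$ tanh units with unit time constant and no input, bias or self-coupling. On a chaotic attractor the exponents sum to $-N$ and one of them is zero. For every even $N\ge6$, we prove that any list with these two properties and between $1$ and $N-3$ positive entries is, to any accuracy, the full spectrum of a uniformly hyperbolic attractor, for an open set of couplings. A slightly more restricted statement holds for odd $N\geq7$. At every fixed $N\ge6$ the entropy rate is therefore unbounded, and the Kaplan–Yorke dimension can approach $N$.

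The proof rests on a universality theorem without hidden units. For even $N\ge6$, return maps of the $N$-unit network approximate every orientation-preserving, volume-contracting embedding of an $(N-1)$-dimensional ball with constant Jacobian. The couplings are finely tuned, and we give no bound on their size.

## I. Author Summary for Kids

Imagine six brain cells, each joined to the other five by wires with a volume knob. If you turn the thirty knobs at random, the cells may fall silent, hum a tune, or chatter unpredictably. A list of six numbers tells you how fast little nudges to the cells grow or fade.

Which lists can you get by turning the knobs very carefully? Two rules can never be broken: the numbers add up to minus six, and one of them is zero as long as the cells keep moving. We show that you can get as close as you like to nearly every list that obeys these rules. The trick is that a knob can be set to many decimal places, and those decimal places can hide a long set of instructions.

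## II. Introduction

Randomly coupled firing-rate units become chaotic at sufficiently strong coupling [1]. Engelken, Wolf and Abbott [2] computed the full Lyapunov spectrum of this model. For large Gaussian networks in continuous time, they found a size-invariant spectrum that is point-symmetric about $-1/\tau$, and an attractor dimension $D$ below about $N/10$. From the symmetry they argued that the entropy rate $H$ is at most $N/\tau$, however strong the coupling. Mean-field calculations of the spectrum have since been given [3, 4].

The same study applies Lyapunov analysis to trained networks and suggests that learning benefits from having many exponents near zero. Training leaves the Gaussian ensemble, so it is natural to ask which spectra are available at all. Could the saturating nonlinearity, the common leak and the absence of self-coupling enforce a bound on $H/N$, or limit the fraction of unstable directions?

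The classical universality theorems [5, 6] do not answer this question. They reproduce a target system inside a larger network, whose size depends on the target and the accuracy. To prescribe the whole spectrum, one must control every direction of phase space, so no unit can be set aside as a hidden unit.

Here we show that this can be done. For even $N\ge6$, we approximate every chaotic spectrum allowed by two elementary identities, except possibly those with $N-2$ positive exponents. The main text states the results and explains the mechanism. The proofs are in the appendices.

## III. Model

We measure time in units of $\tau$ and study

$$\dot h_i=-h_i+\sum_{j=1}^N J_{ij}\tanh h_j,\qquad J_{ii}=0. \tag{1}$$

The off-diagonal couplings are arbitrary real numbers. The vector field has divergence $-N$. Hence the exponents $\lambda_1\ge\dots\ge\lambda_N$ of any ergodic measure other than an equilibrium satisfy

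$$\sum_i\lambda_i=-N,\qquad \lambda_i=0\ \text{ for some } i. \tag{2}$$

As in [2], $D$ denotes the Kaplan–Yorke dimension.

A transitive uniformly hyperbolic attractor of a smooth flow carries a unique SRB measure. This measure describes Lebesgue-almost every trajectory in the basin, and its Kolmogorov–Sinai entropy $H$ equals the sum of its positive exponents [7]. All entropy rates below are of this kind.

## IV. Lyapunov spectra of networks with designed connectivity

### 1. The two identities are almost the only constraints

**Theorem 1.** *Let $N\ge6$. Let $\lambda_1^*\ge\dots\ge\lambda_N^*$ satisfy (2), with $\lambda_1^*>0$. Assume one of the following.*

*(a) $N$ is even and at most $N-3$ entries are positive.*

*(b) $N$ is odd, at most $N-4$ entries are positive, and some entry other than the zero required by (2) lies in $(-N,0]$.*

*Then for every $\delta>0$ there is a nonempty open set of zero-diagonal matrices $J$ for which (1) has a transitive uniformly hyperbolic attractor with the following property. Every ergodic measure on it satisfies $|\lambda_i-\lambda_i^*|<\delta$ for all $i$.*

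By (2), no spectrum has more than $N-2$ positive entries. Since the set of couplings is open, it has positive probability in the Gaussian ensemble at every coupling strength $g>0$.

### 2. Entropy rate is unbounded at fixed network size

**Corollary 2.** *For every $N\ge6$ and $\delta>0$, each of the following occurs on a chaotic hyperbolic attractor for a nonempty open set of couplings.*

*(i) One has $H>1/\delta$, $D>N-\delta$ and $|\lambda_1+\lambda_N+2|>1/\delta$. The number of positive exponents is $N-3$ for even $N$ and $N-4$ for odd $N$. For even $N$, the Hausdorff dimension of the attractor also exceeds $N-\delta$.*

*(ii) All exponents but one lie in $(-\delta,\delta)$.*

Thus neither point symmetry, nor the entropy ceiling, nor low dimensionality extends to general connectivity. The dimension in (i) cannot be improved, and (2) shows that the count in (ii) is optimal for $\delta\le1$.

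### 3. Any spectral shape can be made size-invariant

**Corollary 3.** *For every probability distribution on $\mathbb R$ and every $\delta>0$, there is a constant $C$ with the following property. For all large $N$, some zero-diagonal $J$ with $\|J\|\le C$ has an attracting set on which the empirical distribution of exponents, for every ergodic measure, is within $\delta$ of the given distribution in the Lévy metric.*

## V. Return maps without hidden units

**Theorem 4.** *Let $N\ge6$ be even and $T>0$. Let $U\subset\mathbb R^{N-1}$ be a compact connected domain with smooth boundary and $H^{N-2}(U;\mathbb R)=0$. Let $f:U\to\mathbb R^{N-1}$ be a smooth embedding, isotopic to the inclusion, with $\det Df\equiv e^{-NT}$.*

*For every $k$ and $\delta>0$, there are a zero-diagonal $J$, a closed ball $\mathbb B$ containing $U\cup f(U)$ in its interior, and an affine embedding $\Sigma:\mathbb B\to\mathbb R^N$ transverse to the flow (1), such that the following holds. For $u\in U$, the trajectory from $\Sigma(u)$ first returns to $\Sigma(\mathbb B)$ at a time $t(u)$ and a point $\Sigma(F(u))$, where*

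$$\|F-f\|_{C^k}+\|t-T\|_{C^k}<\delta .$$

If $U$ is a ball, the topological hypotheses hold automatically. The section has the largest possible dimension. The Jacobian condition is the one imposed by the divergence of (1): a return map with return time $T$ multiplies the flux through the section by $e^{-NT}$.

In the construction, one unit acts as a steep switch and all others operate in their linear range. The switch sustains a periodic orbit, and two linear directions form a very fast oscillator. At each switching, the network receives a small kick that depends on the phase of this oscillator.

A small displacement from the periodic orbit changes the switching times and hence these phases. By Kronecker's theorem, one displacement can encode an arbitrarily long sequence of phases, which then acts as a control signal. The kicks also act on the variables that generate the signal. The main work is to show that this makes all $N-1$ transverse directions controllable.

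## VI. Discussion

### A. Summary

For even $N\ge6$, the equations of the classical rate network place no restriction on the closure of the set of chaotic spectra beyond (2), except possibly when only one exponent is negative. The regularities found in [2] therefore reflect the random ensemble. Our results do not conflict with those findings, which concern typical large networks.

### B. Relation to previous work

The closest results on networks are those of Funahashi and Nakamura [5] and Vakulenko [6]. The latter realizes all structurally stable dynamics in Hopfield networks of sufficient size. Theorem 4 fixes the size at the dimension of the target flow. Prescribing exponents follows the flexibility program of Bochi, Katok and Rodriguez Hertz [10], here within one finite-parameter family.

Approximating all maps by rescaled return maps is Turaev's notion of universal dynamics [11, 12]. Those constructions use perturbations from a function space. Garrido and Martín [13] obtain planar symplectic universality in celestial mechanics by letting the number of bodies vary.

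Encoding data in one large parameter through Kronecker's theorem is an idea of Boshernitzan [14], used for feedforward networks by Yarotsky [15]. Approximation of functions through the running time of a recurrent network is studied in [16]. We also borrow the shear decomposition of Andersén and Lempert [17], Tsypkin's analysis of relay oscillations [18], and Smale's solenoids [19]. Solenoids over tori were realized in codimension two by Ding, Liu, Wang and Yao [20]. Our variant also prescribes their exponents.

### C. Outlook

We have not treated $N\le5$, spectra with $N-2$ positive entries, or the analogue of Theorem 4 for odd $N$. We also have no estimate of the size or precision of the couplings. It would be useful to know which spectra remain available under a bound on $\|J\|$.

## Appendix: Overview

Appendix A reduces the network to a system with one nonlinearity. Appendices B–D show that its return maps reproduce a certain control system, and Appendix E shows that this control system is universal. Appendices F and G prove the stated results.

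Convergence of maps and vector fields means convergence of all derivatives, uniformly on compact sets. We use two standard facts.

**(P) Product principle.** Suppose the $j$th of $M$ maps is $u\mapsto u+M^{-1}Y_j(u)+o(M^{-1})$, uniformly in $j$, with the $Y_j$ bounded in this topology. Suppose also that $M^{-1}\sum_{j<tM}Y_j\to\int_0^tY_{t'}\,dt'$ for each $t\in[0,1]$. Then the composition converges to the time-one map of $Y_t$, wherever that map exists. This follows by grouping the maps into short blocks and using Gronwall's inequality.

Applied to products and commutators, (P) shows that the fields whose local flows are limits of elements of a given group of diffeomorphisms form a closed Lie algebra.

**(M) Moser's theorem** [21]. On a compact connected manifold with boundary and a volume form, a smooth positive density of mean one is pulled back to the constant density by a diffeomorphism isotopic to the identity. This diffeomorphism can be chosen to depend smoothly on parameters, and to be the identity for the constant density.

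## Appendix A: Reduction to one nonlinear unit

A *feedback system with leak $\varepsilon>0$ and dissipation $\Gamma$* is an equation

$$\dot u=\mathbf Au+\mathbf b\tanh(\mathbf cu),\qquad \mathbf{cb}=0,\quad \operatorname{tr}\mathbf A=-\Gamma\varepsilon,$$

for which there is a vector $\mathbf e$ with $\mathbf{Ae}=-\varepsilon\mathbf e$ and $\mathbf{ce}=1$. We call $\varepsilon t$ its *network time*.

**Lemma 5.** *In network time, a feedback system on $\mathbb R^N$ with $\Gamma=N$ is a limit of systems linearly conjugate to (1).*

*Proof.* Write $u=y\mathbf e+v$ with $v\in\ker\mathbf c$. Then

$$\dot y=-\varepsilon y+\mathbf{cA}v,\qquad \dot v=-\varepsilon v+Bv+\mathbf b\tanh y,\qquad \operatorname{tr}B=0 .$$

A traceless real matrix has a unit vector with $\langle Bv,v\rangle=0$. By induction, it has zero diagonal in some basis. In that basis put $h=(y,lv)$ and

$$J=\frac1\varepsilon\begin{pmatrix}0&\mathbf{cA}/l\\ l\,\mathbf b&B\end{pmatrix}.$$

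Equation (1) becomes the system above, with $v$ replaced by $l^{-1}\tanh(lv)$ in the terms $\mathbf{cA}v$ and $Bv$. Let $l\to0$. ∎

Appendices B–F prove the following statement. Together with Lemma 5, its case $\Gamma=N_0=N$ is Theorem 4.

**Proposition 6.** *Let $N_0=2s+4$ with $s\ge1$, let $n=N_0-1$, and let $\Gamma,T>0$. Let $U\subset\mathbb R^n$ and $f$ be as in Theorem 4, but with $\det Df\equiv e^{-\Gamma T}$. Then the conclusion of Theorem 4 holds, in network time, for a feedback system on $\mathbb R^{N_0}$ with dissipation $\Gamma$.*

## Appendix B: A relay cycle with prescribed multipliers

Fix $\omega_1,\dots,\omega_s\in(0,\pi)$ close to $\pi$, with $\omega_1,\dots,\omega_s,\pi$ rationally independent. How close is specified below and depends only on $s$. The function

$$R(\zeta)=\frac{(\zeta+1)^{2s}}{\prod_k(\zeta^2-2\zeta\cos\omega_k+1)}$$

is real on the unit circle. Its residue at $e^{i\omega_k}$ is therefore $i\nu_ke^{i\omega_k}$, with $\nu_k$ real and nonzero.

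Let $\beta,\Lambda>0$ be given, and let $M\to\infty$ through odd primes. Choose $M$th roots of unity $\mu_k\to e^{i\omega_k}$. Put

$$\varepsilon=\frac{T}{2M},\qquad \kappa=\frac{\Lambda}{C_0M},\qquad C_0=\int_{\mathbb R}\operatorname{sech}^2\sigma\,\cos\sigma\,d\sigma=\frac{\pi}{\sinh(\pi/2)} .$$

For a parameter $|\psi|\le\pi/4$, let $\zeta_+=1+i\varrho e^{-i\psi}$ and $\zeta_-=\overline{\zeta_+}$, where $\varrho^2=2\beta/(MR(1))$. Define

$$p(\zeta)=(\zeta-1)^2\prod_k(\zeta-\mu_k)(\zeta-\bar\mu_k),$$

$$q(\zeta)=(\zeta-\zeta_+)(\zeta-\zeta_-)(\zeta+1)^{2s-2}(\zeta+e^{-\varepsilon})\Big(\zeta+\frac{e^{\varepsilon}}{(1+2\kappa^2)|\zeta_+|^2}\Big).$$

Expand in partial fractions:

$$\frac12\Big(\frac qp-1\Big)=\frac{\beta_M}{(\zeta-1)^2}+\frac{b_0}{\zeta-1}+\frac12\sum_k\Big(\frac{\mu_k\rho_k}{\zeta-\mu_k}+\frac{\overline{\mu_k\rho_k}}{\zeta-\bar\mu_k}\Big). \tag{3}$$

Computing the coefficients gives, uniformly in $\psi$,

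$$M\beta_M\to\beta,\qquad b_0\to0,\qquad\rho_k\to i\nu_k. \tag{4}$$

**The matrices.** On the real vector space $\mathbb R\times\mathbb R\times\mathbb C^s$, with points $\xi=(\theta,r,x)$, set

$$\mathcal M\xi=(\theta+\beta_Mr,\ r,\ (\mu_kx_k)_k),\qquad c\xi=\theta+\operatorname{Re}\sum_kx_k,$$

$$\hat b=(b_0,1,(\mu_k\rho_k)_k),\qquad V=(1,0,0).$$

The right side of (3) equals $c(\zeta-\mathcal M)^{-1}\hat b$. Hence $E=\mathcal M-2\hat bc$ has characteristic polynomial $q$.

Put $b=E^{-1}\hat b$. Then $\mathcal M=E(I+2bc)$. Taking determinants, and applying this identity to $V$, gives

$$cb=\kappa^2,\qquad E(V+2b)=V .$$

Let $\operatorname{Log}\zeta$ equal $\log(-\zeta)$ near $-1$ and $\log\zeta\pm i\pi$ near $\zeta_\pm$, with principal logarithms. Then $A=\operatorname{Log}E$ is real, $e^A=-E$, and $\operatorname{tr}A=-\log(1+2\kappa^2)$.

An eigenvector of $E$ with eigenvalue $-e^{-\varepsilon}$ is an eigenvector of $A$ with eigenvalue $-\varepsilon$. It is not annihilated by $c$, since otherwise $-e^{-\varepsilon}$ would be an eigenvalue of $\mathcal M$.

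**The cycle.** Define $X_*$ by

$$\dot X_*(t)=e^{tA}(V+2b)\ \ (0<t<1),\qquad X_*(0)=-\tfrac12\int_0^1\dot X_*\,dt,\qquad X_*(t+1)=-X_*(t).$$

It is continuous, and $AX_*(0)=V+b$. Thus $\dot X_*=AX_*+b$ on $(0,1)$. On $(-1,0)$ we have $\dot X_*=AX_*-b=e^{tA}V$.

**Lemma 7.** *For large $M$, one can choose $\psi$ so that $y_*=cX_*$ satisfies $y_*(0)=y_*(1)=0$ and $y_*(t)\ge\frac12\min(t,1-t)$ on $[0,1]$.*

*Proof.* The identity $(\zeta-E)V=(\zeta-1)V+2\hat b$ gives

$$(\zeta-1)\,c(\zeta-E)^{-1}V=1-2c(\zeta-E)^{-1}\hat b=p/q.$$

Therefore $\dot y_*(t)=ce^{tA}E^{-1}V$ is the sum of the residues of

$$e^{t\operatorname{Log}\zeta}\,\frac{p(\zeta)}{\zeta(\zeta-1)q(\zeta)}$$

at the roots of $q$. We have $(\zeta_+-1)/(\zeta_+-\zeta_-)=e^{-i\psi}/(2\cos\psi)$. So, uniformly in $t$ and $\psi$,

$$\dot y_*(t)\to\frac{\cos\pi t+\tan\psi\,\sin\pi t}{R(1)}+\frac1{2\pi i}\oint_{|\zeta+1|=1/2}\frac{(-\zeta)^t\,d\zeta}{\zeta(\zeta-1)R(\zeta)} .$$

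As all $\omega_k\to\pi$, the function $R$ tends to $1$ on the contour and at $\zeta=1$, so the integral tends to zero. Fix the $\omega_k$ close enough to $\pi$ that, for large $M$,

$$|\dot y_*-\cos\pi t-\tan\psi\sin\pi t|<1/100 .$$

By the intermediate value theorem, some $\psi$ gives $\int_0^1\dot y_*\,dt=0$, and then $|\tan\psi|<1/50$. For this $\psi$ we have $y_*(0)=y_*(1)=0$ and $|\dot y_*-\cos\pi t|<3/100$. Integrating from the nearer endpoint proves the bound. ∎

Thus $X_*$ is a periodic solution of $\dot X=AX+b\operatorname{sign}(cX)$. The slope of $y_*$ is $1$ just before $t=0$ and $1+2\kappa^2$ just after.

## Appendix C: One passage through the threshold

Fix a large $M$. For $w\in\pi+2\pi\mathbb N$, consider the system on $\mathbb R^{N_0-2}\times\mathbb C$

$$\dot X=AX+b\tanh y,\qquad \dot z=(iw-a)z-w\kappa^2\tanh y,\qquad y=w\,cX+\operatorname{Re}z, \tag{5}$$

where $a=(\Gamma\varepsilon+\operatorname{tr}A)/2$. Its self-coupling is $w\,cb-w\kappa^2=0$. By Appendix B, it is a feedback system with leak $\varepsilon$ and dissipation $\Gamma$. Note that $Ma\to\Gamma T/4$ as $M\to\infty$.

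Let $z_*=-w\kappa^2/(iw-a)$, which tends to $i\kappa^2$ as $w\to\infty$. For $|t|\le\frac12$, write

$$X=X_*(t)+w^{-1}e^{tA}\xi,\qquad z=-z_*\operatorname{sign}t+e^{(iw-a)t}\hat z. \tag{6}$$

At $t=-\frac12$, this defines affine coordinates $(\xi,\hat z)$ on phase space.

**Lemma 8.** *In these coordinates, the time-one map of (5), followed by the symmetry $(X,z)\mapsto(-X,-z)$, converges as $w\to\infty$ to*

$$\Psi(\xi,\hat z)=\Big(\mathcal M\xi+\hat b\,G_1(\hat ze^{-ic\xi}),\ \ e^{-a}\big[\hat z+e^{ic\xi}G_2(\hat ze^{-ic\xi})\big]\Big).$$

*The functions $G_1$ and $G_2/\kappa^2$ are smooth in $(\hat z,\kappa^2)$, and*

$$G_1=C_0\operatorname{Re}\hat z+O(|\hat z|^2+\kappa^2),\qquad G_2=\kappa^2\big[iC_0+O(|\hat z|+\kappa^2)\big].$$

*Proof.* In the time $\sigma=wt$, substitution of (6) gives

$$\frac{d\xi}{d\sigma}=e^{-tA}b\,(\tanh y-\operatorname{sign}\sigma),\qquad \frac{d\hat z}{d\sigma}=-\kappa^2e^{-(iw-a)t}(\tanh y-\operatorname{sign}\sigma).$$

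Here $y=wy_*(\sigma/w)+ce^{tA}\xi+\operatorname{Re}z$, and $\hat z$ jumps by $2z_*$ at $\sigma=0$.

By Lemma 7, the right sides and all their derivatives in $(\xi,\hat z)$ are $O(e^{-|\sigma|})$ on bounded sets, uniformly in $w$. They converge pointwise in $\sigma$.

In the limit, put $P=\sigma+2\kappa^2\max(\sigma,0)+c\xi$ and $z=-i\kappa^2\operatorname{sign}\sigma+e^{i\sigma}\hat z$. These variables obey the autonomous system

$$\frac{dP}{d\sigma}=1+\kappa^2(1+\tanh y),\qquad\frac{dz}{d\sigma}=iz-\kappa^2\tanh y,\qquad y=P+\operatorname{Re}z. \tag{7}$$

The integrable bound gives a unique solution with prescribed values of $(\xi,\hat z)$ at $\sigma=-\infty$. Since $dP/d\sigma\ge1$ and $|z|$ grows at rate at most $\kappa^2<1$, the variable $y$ tends to $+\infty$ at least linearly. Hence $(\xi,\hat z)$ stays bounded and has a limit at $+\infty$.

Dominated convergence and Gronwall's inequality, applied also to the variational equations, now show that the passage maps converge. The same bounds give smooth dependence of the limit on $\kappa^2$.

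For incoming data with $c\xi=0$, define

$$G_1=\int(\tanh y-\operatorname{sign}\sigma)\,d\sigma,\qquad G_2=2i\kappa^2-\kappa^2\int e^{-i\sigma}(\tanh y-\operatorname{sign}\sigma)\,d\sigma .$$

For general incoming data, the solution of (7) is obtained from the one with data $(0,\hat ze^{-ic\xi})$ by replacing $\sigma$ with $\sigma+c\xi$. The outgoing values are therefore $\xi+b(2c\xi+G_1)$ and $\hat z+e^{ic\xi}G_2$, with $G_1,G_2$ evaluated at $\hat ze^{-ic\xi}$.

Changing sign and returning to the coordinates at $t=-\frac12$ multiplies these values by $-e^A=E$ and $-e^{iw-a}=e^{-a}$. This gives $\Psi$.

Finally, at $\kappa=0$ we have $y=\sigma+\operatorname{Re}(\hat ze^{i\sigma})$. The expansions follow from this and from

$$\int e^{-i\sigma}(\tanh\sigma-\operatorname{sign}\sigma)\,d\sigma=-i(C_0-2).\qquad∎$$

In the coordinates $(\xi,\hat z)$, the vector field (5) divided by $w$ converges to $(V,i\hat z)$. The map $\Psi$ commutes with the flow of this field. Flowing to the section $\{\theta=0\}$ therefore takes time $O(1/w)$, and in the limit it amounts to passing to the invariants

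$$r,\qquad x,\qquad Z=e^{-i\theta}\hat z/\kappa .$$

These are affine coordinates on the section. Write $\ell=\operatorname{Re}\sum_kx_k$ and evaluate $G_1,G_2$ at $\kappa Ze^{-i\ell}$. The map induced by $\Psi$ is

$$r^+=r+G_1,\qquad x_k^+=\mu_k(x_k+\rho_kG_1),\qquad Z^+=e^{-a-i(\beta_Mr+b_0G_1)}\big(Z+e^{i\ell}G_2/\kappa\big). \tag{8}$$

## Appendix D: Storing a control signal in the position of the section

Write $u=(r,x,Z)\in\mathbb R\times\mathbb C^s\times\mathbb C=\mathbb R^n$. For $v$ in the unit torus $\mathbb T^s\subset\mathbb C^s$, let $\ell_v=\operatorname{Re}\sum_kv_kx_k$. For $|\gamma|=1$, define the vector field $Y_{v,\gamma}$ by

$$\dot r=\varphi,\qquad\dot x_k=i\nu_k\bar v_k\varphi,\qquad\dot Z=i\gamma e^{i\ell_v},\qquad\text{where }\varphi=\operatorname{Re}(\bar\gamma Ze^{-i\ell_v}).$$

It is divergence-free, independent of $r$, and real-linear in $\gamma$. Let $K$ be the field $\dot Z=-\frac{\Gamma T}{4}Z$, and let $Q$ be the field $\dot Z=-irZ$. Both leave $r$ and $x$ fixed.

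Consider the control system

$$\dot u=K+\beta Q+\int_{\mathbb T^s}\alpha_t(v)\,Y_{v,\gamma_t}\,dv,\qquad0\le t\le1. \tag{9}$$

Here $dv$ is normalized Haar measure, $\alpha_t$ is a continuous real function, and $(\alpha_t,\gamma_t)$ is piecewise constant in $t$. Solutions exist throughout $[0,1]$, because $|Z|$ grows at most linearly and bounds the other velocities.

**Lemma 9.** *Let $\Phi$ be the time-one map of (9), and let $\mathbb B'$ be a ball. There are systems (5) and translates of $\mathbb B'$ in the section whose first-return maps converge to $\Phi\circ\Phi$. This holds on any compact subset of the interior of $\mathbb B'$ that $\Phi\circ\Phi$ maps into the interior. The return times converge to $T$ in network time.*

*Proof.* Take $\Lambda>\sup|\alpha_t|$, and fix a point $x^0=(x_1^0,0,\dots,0)$. After $j$ steps of (8), write the $k$th complex coordinate as $\mu_k^j(x^0_k+x_k)$. Put

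$$v_j=(\mu_1^j,\dots,\mu_s^j),\qquad \gamma^{(j)}=\exp\big(i\operatorname{Re}(\mu_1^jx_1^0)\big).$$

By (4) and Lemma 8, step $j$ takes the form

$$u\mapsto u+\frac1M\big(K+\beta Q+\Lambda Y_{v_j,\gamma^{(j)}}\big)(u)+o(1/M). \tag{10}$$

The error is uniform in $j$ and $x^0$, since $x^0$ enters only through the unit complex number $\gamma^{(j)}$.

*The phases can be prescribed.* The $M-1$ numbers $\operatorname{Re}(\mu_1^je^{i})$, $0\le j\le M-2$, are rationally independent. Indeed, a nontrivial rational combination of these $\mu_1^j$ is a nonzero algebraic number, because $M$ is prime. If its product with $e^i$ had zero real part, then $e^{2i}$ would be algebraic, contrary to Lindemann's theorem.

By Kronecker's theorem, arbitrarily large real multiples $x_1^0$ of $e^i$ therefore bring $\gamma^{(0)},\dots,\gamma^{(M-2)}$ within $1/M$ of any prescribed unit complex numbers. We prescribe

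$$\gamma_t\Big(\alpha+(-1)^j\,i\sqrt{1-\alpha^2}\Big),\qquad\alpha=\alpha_t(v_j)/\Lambda,\quad t=j/M .$$

The one remaining step contributes only $O(1/M)$.

*Averaging.* The pairs $(v_j,(-1)^j)$ equidistribute in $\mathbb T^s\times\{\pm1\}$ over every range $t_1M\le j<t_2M$ with $t_1<t_2$. To see this, note that each nontrivial character gives a geometric sum whose ratio has a limit different from $1$.

The terms containing $(-1)^j$ thus average to zero. By (P), the first $M$ steps converge to $\Phi$. The next $M$ steps repeat them exactly, and $\mu_k^{2M}=1$.

Now fix $M$ and $x^0$, and let $w\to\infty$. After $2M$ steps the sign changes in Lemma 8 cancel. The elapsed network time tends to $2M\varepsilon=T$.

*This is the first return.* The variable $X$ stays within $O(1/w)$ of $X_*(t)$. Moreover, $X_*(t)=X_*(-\frac12)$ only when $t\equiv-\frac12\pmod 2$, because the state determines the time remaining until the next switching. Near each such time the section is crossed once, transversally.

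An earlier return would thus occur at an even step $0<j<2M$, for which $\mu_1^j\ne1$. For fixed $M$, the moving coordinates $u$ remain bounded independently of $x^0$. If $|x_1^0|$ is large enough, these crossings miss the ball $\mathbb B'$ translated by $x^0$. ∎

## Appendix E: The control system generates all maps

**Lemma 10.** *Let $f_0$ be the time-one map of a smooth, compactly supported, time-dependent, divergence-free field on $\mathbb R^n$. Then $e^K\circ f_0$ is a limit of maps $u\mapsto\eta^{-1}\Phi(\eta u)$, where $\eta>0$ and $\Phi$ is a time-one map of (9) for some $\beta>0$.*

*Proof.* Let $\mathfrak g$ be the closed Lie algebra generated by the fields $Y_{v,\gamma}$. Put

$$W=\{r=0\},\qquad \mathfrak g(0)=\{Y(0):Y\in\mathfrak g\},\qquad\mathfrak g_0=\{DY(0):Y\in\mathfrak g,\ Y(0)=0\}.$$

Then $\mathfrak g_0$ is a Lie algebra of traceless matrices with zero $r$-column, and it preserves $\mathfrak g(0)$.

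*Step 1: $\mathfrak g_0$ contains $\mathfrak{sl}(W)$.* For a unit complex number $p$, the field $2\int\operatorname{Re}(v_kp)\,Y_{v,\gamma}\,dv$ vanishes at the origin. Regard $p$ as a vector in the $x_k$-plane and $\gamma$ as a vector in the $Z$-plane. The linear part of this field is

$$L_p=\nu_k\,(ip)\gamma^{\mathsf T}-\gamma p^{\mathsf T}.$$

Direct multiplication gives

$$L_pL_{ip}-L_{ip}L_p=\nu_k(2\gamma\gamma^{\mathsf T}-\Pi_k),$$

where $\Pi_k$ projects onto the $x_k$-plane. Commutation with $2\gamma\gamma^{\mathsf T}-\Pi_k$ multiplies the two terms of $L_p$ by $-3$ and $3$, so each term belongs to $\mathfrak g_0$. As $k$, $p$ and $\gamma$ vary, these terms span all matrices that exchange the $x$ and $Z$ blocks. They generate $\mathfrak{sl}(W)$.

Since $Y_{v,\gamma}(0)$ is a nonzero vector of $W$, we also obtain $W\subset\mathfrak g(0)$.

*Step 2: the variable $r$ can be controlled.* Suppose that every matrix in $\mathfrak g_0$ had zero $r$-row. For $Y,Y'\in\mathfrak g$ with $Y(0),Y'(0)\in W$, the $r$-component of $[Y,Y'](0)$ would then depend only on $Y(0)$ and $Y'(0)$. This would define an alternating form on $W$.

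By the Jacobi identity, the form would be $\mathfrak{sl}(W)$-invariant. It would therefore vanish, since $\dim W\ge4$. But the $r$-component of $[Y_{v,1},Y_{v,i}](0)$ equals $2$.

So some matrix in $\mathfrak g_0$ has a nonzero $r$-row. Subtracting its $\mathfrak{sl}(W)$ part and using irreducibility, we see that $\mathfrak g_0$ contains every traceless matrix with zero $r$-column. It follows that $\mathfrak g(0)=\mathbb R^n$.

Let $\mathcal A$ be the connected group generated by translations and $\exp\mathfrak g_0$. Under the rescaling $Y\mapsto\eta^{-1}Y(\eta\,\cdot)$ with $\eta\to0$, a field vanishing at the origin tends to its linear part. The field $\eta Y$ tends to the constant $Y(0)$. By (P), every $h\in\mathcal A$ therefore satisfies

$$h=\lim_{\eta\to0}\eta^{-1}h_\eta(\eta\,\cdot), \tag{11}$$

where each $h_\eta$ is a finite composition of flows of the $Y_{v,\gamma}$.

*Step 3: $\mathcal A$ and $Q$ generate all divergence-free fields.* Write $Z=Z_1+iZ_2$, so that $Q=r(Z_2\partial_{Z_1}-Z_1\partial_{Z_2})$. Consider the closed Lie algebra generated by $Q$ and the Lie algebra of $\mathcal A$.

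It contains $[\partial_{Z_2},Q]=r\partial_{Z_1}$, and hence all of $\mathfrak{sl}(n)$. It then contains $[r\partial_{Z_2},Q]=r^2\partial_{Z_1}$.

The action of $SL(n)$ gives every shear $\ell(u)^2e$, where $\ell$ is a linear form and $e$ is a vector with $\ell(e)=0$. Polarization gives $u_1u_2\partial_3$. The identity

$$[u_1^j\partial_2,\ u_1u_2\partial_3]=u_1^{j+1}\partial_3$$

then yields the shears $\ell(u)^je$ of every degree.

A divergence-free field on $\mathbb R^n$ is a sum of fields $(\partial_jP)\partial_i-(\partial_iP)\partial_j$. Each potential $P$ can be approximated by linear combinations of powers of linear forms, and these give shears. So the algebra contains all smooth divergence-free fields.

By (P), $f_0$ is a limit of compositions

$$h_m\,e^{t_mQ}\,h_{m-1}\cdots e^{t_1Q}\,h_0,\qquad h_j\in\mathcal A. \tag{12}$$

Simultaneous complex conjugation of $Z$ and $x_1$ belongs to $\mathcal A$ and reverses $Q$. We may thus assume that $m\geq1$ and all $t_j>0$.

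*Step 4: including the drift.* Put $\bar t=\sum_jt_j$. The maps $e^{tK}$ commute with the flow of $Q$ and normalize $\mathcal A$. Composing (12) with $e^K$ therefore gives

$$h'_m\,e^{(t_m/\bar t)(K+\bar tQ)}\,h'_{m-1}\cdots e^{(t_1/\bar t)(K+\bar tQ)}\,h'_0,\qquad h'_j\in\mathcal A .$$

Choose $\eta$ small enough to apply (11) to every $h_j'$, and put $\beta=\bar t/\eta$. The rescaling turns $K+\beta Q$ into $K+\bar tQ$, so the drift factors are obtained from (9) with $\alpha_t=0$.

With $\eta$ and $\beta$ now fixed, each flow of a field $Y_{v,\gamma}$ is approximated by (9) during an arbitrarily short time. For this, take $\alpha_t$ to be a large signed multiple of an approximate point mass at $v$. Shortening the drift intervals slightly keeps the total time equal to one. ∎

## Appendix F: Proof of Proposition 6

Lemma 9 produces the square of a map, so we first construct a square root of $f$.

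By (M), there is an isotopy $f_t$ from the inclusion to $f$ in which each $f_t$ has constant Jacobian, say $l_t^n$. Put $l=e^{-\Gamma T/(2n)}$, so that $l_0=1$ and $l_1=l^2$.

Choose a long vector $d$, and let $d_t$ run from $0$ to $d$ along a semicircle with diameter $[0,d]$. On the disjoint union of $U$ and $lU+d$, define

$$\hat f_t(u)=l^tu+d_t,\qquad \hat f_t(lu+d)=l^{1+t}\,l_t^{-1}f_t(u)+d-d_t\qquad(u\in U).$$

The two images are disjoint, because $|d-2d_t|=|d|$ is large. Both pieces have Jacobian $l^{tn}=\det e^{tK}$. Moreover, $\hat f_0$ is the inclusion and $\hat f_1\circ\hat f_1=f$ on $U$.

The isotopy $e^{-tK}\hat f_t$ preserves volume. Its velocity is dual to a closed $(n-1)$-form, on a domain whose cohomology vanishes in that degree. Choose primitives smoothly in $t$ and extend them with compact support. This extends $e^{-K}\hat f_1$ to a map $f_0$ of the kind required in Lemma 10.

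By that lemma, $f$ is a limit on $U$ of maps $\eta^{-1}(\Phi\circ\Phi)(\eta\,\cdot)$. Fix one that is sufficiently accurate, and apply Lemma 9 with $\mathbb B'=\eta\mathbb B$. This proves Proposition 6, and with it Theorem 4. ∎

The parameters are chosen in this order: the $\omega_k$; the scale $\eta$ and the control system; $M$; $x^0$; $w$; and the scale of the linear units in Lemma 5.

## Appendix G: Solenoids with prescribed exponents

**Lemma 11.** *Let $d_u\ge1$, $d_s\ge2$ and $n=d_u+d_s$. Let $\chi_1,\dots,\chi_{d_u}>0$ and $\chi'_1,\dots,\chi'_{d_s}<0$ have total sum $-\Gamma<0$.*

*After an arbitrarily small change of these numbers that preserves their sum, there are $T>0$ and a pair $(U,f)$ as in Proposition 6 such that $f(U)\subset\operatorname{int}U$. In suitable coordinates, $U$ is the product of a $d_u$-torus and a $d_s$-ball, and*

$$f(\theta,y)=\big((m_i\theta_i)_i,\ \Delta y+c(\theta)\big),\qquad m_i=e^{T\chi_i}\in\mathbb N,\quad\Delta=\operatorname{diag}(e^{T\chi_j'}). \tag{13}$$

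*Proof.* Here angles lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $B$ is the closed unit ball of $\mathbb R^{d_s}$. For large $T$, a change of size $o(1)$ makes every $m_i$ an odd integer.

Put $S=\sum_i\chi_i$ and $\Delta_i=\operatorname{diag}(e^{T\chi'_j\chi_i/S})$. Then $\prod_i\Delta_i=\Delta$. As $T\to\infty$,

$$\Delta_i\to0,\qquad m_i\det\Delta_i=e^{-T\Gamma\chi_i/S}\to0. \tag{14}$$

*Packing.* By (14), the ball of radius $\frac12$ contains a rectangular block of the grid $5\Delta_i\mathbb Z^{d_s}$ with at least $m_i$ points. Choose a simple grid path $P_1,\dots,P_{m_i}$ in this block.

As an angle goes once around the circle, exchange the points occupying $P_1,P_2$, then those occupying $P_2,P_3$, and so on. Perform each exchange by a smooth half-turn about the midpoint, in a coordinate plane, using the coordinates $\Delta_i^{-1}y$. In these coordinates all points stay more than distance $2$ apart. If $d_s=2$, alternate the sense of the half-turns.

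The resulting permutation is a cycle, so the strands form a single closed curve $\theta\mapsto(m_i\theta,c_i(\theta))$. The map

$$f_i:\quad\theta_i\mapsto m_i\theta_i,\qquad y\mapsto\Delta_iy+c_i(\theta_i),$$

which fixes the other angles, embeds $\mathbb T^{d_u}\times B$ in its interior. The composition $f$ of the $f_i$ has the form (13) and Jacobian $e^{-\Gamma T}$.

*Isotopy for one angle.* For $d\ge2$, embed $\mathbb T\times\mathbb R^d$ in $\mathbb R^{d+1}$ by

$$\iota(\theta,y)=(y_2,\dots,y_d,\ e^{y_1}\cos\theta,\ e^{y_1}\sin\theta).$$

We claim that $\iota\circ f_i$ is isotopic to $\iota$ on $\mathbb T\times B$. By uniqueness of tubular neighborhoods [22], it suffices to compare the core circles and their framings.

If $d_s=2$, the core of $\iota\circ f_i$ is the closure of the braid $\sigma_1\sigma_2^{-1}\cdots\sigma_{m_i-1}^{-1}$, up to reversing the word. Repeated Markov destabilization shows that it is unknotted. Its framing number is the exponent sum of the braid, which is zero because $m_i$ is odd. Both properties agree with those of $\iota$.

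If $d_s\ge3$, all embedded circles in $\mathbb R^{d_s+1}$ are isotopic. Their two classes of framing are distinguished by the class of the derivative loop in $\pi_1SO(d_s+1)=\mathbb Z/2$. The class for $\iota\circ f_i$ is $m_i$ times the class for $\iota$, so the two agree. This proves the claim.

*Isotopy for all angles.* Apply $\iota$ successively to the angles to obtain an embedding $\mathcal E:\mathbb T^{d_u}\times B\to\mathbb R^n$. We show that the order of the angles affects $\mathcal E$ only by an isotopy and an orthogonal map of $\mathbb R^n$.

Exchanging two consecutive applications of $\iota$ amounts to swapping $y_1,y_2$ beforehand and swapping two coordinate planes afterwards. Any orthogonal map of $y$ is isotopic to the identity or to the reflection of $y_d$. That reflection passes through $\iota$ as a coordinate reflection. All these orthogonal maps can therefore be moved to the outside, as required.

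Putting $\theta_i$ first and using the claim shows that $\mathcal E\circ f_i$ is isotopic to $\mathcal E$ for every $i$. Hence so is $\mathcal E\circ f$.

By (M), we may isotope $\mathcal E$ to have constant Jacobian. Take its image as $U$ and transport $f$ to it. Finally, $H^{n-1}(U;\mathbb R)=0$ because $d_u\le n-2$. ∎

**Proof of Theorem 1.** Set aside the zero required by (2). Perturb the other entries so that they are distinct and nonzero, keeping their sum and the number of positive entries.

In case (a), put $N_0=\Gamma=N$. In case (b), also set aside an entry $\nu\in(-N,0)$, and put $N_0=N-1$ and $\Gamma=N+\nu>0$. In both cases the remaining entries satisfy the hypotheses of Lemma 11. Apply that lemma and then Proposition 6.

In case (b), append the decoupled equation $\dot y'=\varepsilon\nu y'$. This gives a feedback system on $\mathbb R^N$ with dissipation $N$, whose return map is close to $f\times e^{\nu T}$ on $U\times[-1,1]$. We use this product in place of $f$ below.

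By Lemma 5, some network (1) has a return map $F$ and return time arbitrarily $C^1$-close to $f$ and $T$. This property is open in $J$.

Weight the $y$-coordinates in the norm by a small constant. The derivative of (13) is then uniformly as close as desired to a constant diagonal matrix, and so is $DF$. The diagonal entries are positive, distinct and different from one.

The attractor of $f$ is hyperbolic. It is also transitive, being conjugate to the inverse limit of an expanding torus map. By structural stability [19], $F$ has a transitive hyperbolic attractor as well, and its suspension is such an attractor for (1).

Each exterior power of the diagonal matrix has a simple dominant eigenvalue. A narrow cone around the corresponding eigenvector is preserved by all nearby matrices. Thus every partial sum of exponents of $F$, for every ergodic measure, is close to the corresponding sum for the diagonal matrix.

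The transverse exponents of the flow are those of $F$ divided by the mean return time, which is close to $T$. The flow direction supplies the zero exponent. ∎

**Proof of Corollary 2.** For (i) with even $N$, choose $N-3$ entries equal to a large number $\lambda$, one zero, and two entries equal to $-((N-3)\lambda+N)/2$. For odd $N$, use the list for $N-1$ and append $-1$.

As $\lambda\to\infty$, both $H$ and $|\lambda_1+\lambda_N+2|$ diverge. Also $D=N-N/|\lambda_N|\to N$.

For the Hausdorff dimension, consider the SRB measure of $F$. Its dimension is the sum of its unstable and stable dimensions [9]. By the Ledrappier–Young formula [8], the unstable dimension equals the number of positive exponents. By the same formula, the stable dimension is at least the entropy divided by the largest contraction rate.

Adding the flow direction, we find for even $N$ that the attractor has dimension at least $N-2+H/|\lambda_N|$. This tends to $N$.

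For (ii), choose one small positive entry, $N-2$ zeros, and a last entry that makes the sum $-N$. ∎

**Proof of Corollary 3.** Choose a large even $N_0$, and $N_0-4$ numbers whose empirical distribution approximates the given one. Append $0$, $-1$, a large positive number, and a negative number that makes the sum $-N_0$. Theorem 1(a) realizes this list approximately.

For large $N$, take disjoint copies of the resulting network and leave fewer than $N_0$ units uncoupled. The norm of $J$ does not depend on the number of copies. On the product of the attractors, the spectrum of any ergodic measure is the union of the spectra of its marginals. The appended entries and uncoupled units form an arbitrarily small fraction of the total. ∎
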